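\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pursuit-Evasion in Piecewise Analytic Domains\\ of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study turn-based pursuit with equal speeds and full information, where capture means landing exactly on the evader. Beveridge and Cai showed that three pursuers win in every compact planar domain with piecewise analytic boundary. From dimension three on, topology does not bound the number of pursuers needed. We show that the complexity of the description of the environment does. In every compact connected subanalytic subset of $\R^n$, one finite team wins for all step lengths, even if they vary from turn to turn, provided that their sum diverges. If the set is described by $k$ polynomial inequalities of degree at most $m$, then $C(n,m)\,k^{A(n)}$ pursuers suffice. This bound does not depend on the size of the environment, its curvature, its singularities or the width of its passages. From starting positions of their choice, the pursuers win within time equal to the intrinsic diameter. Polynomial growth in $k$ is unavoidable: some polygonal graphs in $\R^3$ require $\Omega(k^{1/3})$ pursuers. The proof replaces the guarding of shortest paths by pursuit along the vector fields of a Lipschitz stratification.
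\end{abstract}

\section{Introduction}

Let $\D\subset\R^n$ be a compact set in which any two points are joined by a path of finite length. Write $d(x,y)$ for the length of a shortest such path, $B(x,r)=\{y\in\D \mid d(x,y)\le r\}$ for the intrinsic ball, and $\diam(\D)$ for the intrinsic diameter. A team of pursuers take up positions in $\D$, after which an evader picks a point $e^0\in\D$. Turn $t\ge1$ has a \emph{step length} $\tau_t>0$. In this turn the evader moves to a point $e^t\in B(e^{t-1},\tau_t)$, and then each pursuer moves a distance of at most $\tau_t$. The evader is \emph{captured} if a pursuer lands on $e^t$. All positions are visible to everyone. The step lengths are arbitrary subject to $\sum_t\tau_t=\infty$, and the pursuers learn $\tau_t$ only when the evader moves.

Put $T_t=\tau_1+\dots+\tau_t$. We say that $N$ pursuers \emph{win within time $T$} if they have starting positions and a strategy that, for all step lengths and all evader moves, achieve capture in a turn $t$ with $T_{t-1}\le T$. The usual game has $\tau_t=1$ and lets the pursuers move first. Since they can pass on that move, winning within time $T$ gives capture in at most $T+2$ turns of the usual game.

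Beveridge and Cai \cite{BC} proved two theorems about the usual game. One pursuer wins in a compact CAT(0) space, and three pursuers win in a compact planar domain with piecewise analytic boundary. Both numbers are unchanged when the environment is dilated, which is the same as shortening the step. This uniformity is the substance of such results, since for one fixed step length we could simply fill $\D$ with pursuers.

Among their motivations, Beveridge and Cai name the high-dimensional configuration spaces of robotics. These spaces are typically neither planar nor CAT(0). They have curved walls that meet in edges and cusps, and they may have parts of different dimensions. Topology cannot control the game in this generality: Georgakopoulos \cite{Geo} found piecewise linear metrics on the 3-sphere that require arbitrarily many pursuers, and a geodesic metric on it for which no finite team suffices. Our first theorem shows that analyticity rules out the latter phenomenon in every dimension.

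\begin{theorem}\label{thm:analytic}
For every compact connected subanalytic set $\D\subset\R^n$, there is a finite number $N$ such that $N$ pursuers win within time $\diam(\D)$. In particular, $N$ pursuers win the unit-step game in every dilate of $\D$.
\end{theorem}

The theorem covers every compact connected domain whose boundary is a finite union of images of closed cubes under real analytic maps. These boundary pieces may be singular, and they may cross or touch one another. Our main result makes the bound uniform. It is stated in the standard model of motion planning, where the free space is cut out by many constraints of bounded degree.

\begin{theorem}\label{thm:main}
There are constants $A(n)$ and $C(n,m)$ with the following property. Let $\D\subset\R^n$ be a compact connected set defined by a Boolean combination of $k\ge 1$ inequalities $P_i\ge0$, where the $P_i$ are real polynomials of degree at most $m$. Then $C(n,m)\,k^{A(n)}$ pursuers win within time $\diam(\D)$.
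\end{theorem}

The coefficients of the $P_i$ play no role, so no assumption of smoothness, general position or separation is needed. Our exponent $A(n)$ is explicit but large, and our constant $C(n,m)$ is not explicit. A classical construction shows that polynomial growth is the correct behavior as soon as we leave the plane.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for every large $k$, some connected polygonal graph in $\R^3$, defined by at most $k$ linear inequalities, requires at least $ck^{1/3}$ pursuers in the unit-step game.
\end{theorem}

The planar strategies confine the evader with guarded shortest paths. Paths do not separate a space of higher dimension, so we confine him in two other ways. Suppose that he is near a $j$-dimensional stratum of $\D$ and far from all strata of lower dimension. Then there are $j$ Lipschitz vector fields along the stratum whose flows preserve $\D$. Two pursuers for each field keep him from travelling \emph{along} the stratum. If he moves \emph{away} from it, he enters a trap built for a stratum of higher dimension, which exists by induction. Thus he is almost stationary, and a second team has time to surround him at half the scale. The first team is then free to do the same again. This reuse of pursuers makes their number independent of the step length.

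\subsection{Related Work}

The discrete lion and man game in Euclidean regions was analyzed by Sgall \cite{Sgall} and by Kopparty and Ravishankar \cite{KR}. Isler, Kannan and Khanna \cite{IKK} treated simple polygons. Alexander, Bishop and Ghrist \cite{ABG} showed that one pursuer comes arbitrarily close to the evader in a compact CAT(0) space, and \cite{BC} achieves exact capture there.

In the presence of holes, the main tool has been the guarded shortest path of Aigner and Fromme \cite{AF}. It gives three pursuers in polygons with obstacles \cite{BKIS} and in piecewise analytic planar domains \cite{BC}, and it gives $4g+4$ pursuers on polyhedral surfaces of genus $g$ \cite{KS}. These arguments are two-dimensional, and in the plane they use far fewer pursuers than ours. In \cite{BC}, analyticity enters through a theorem of Albrecht and Berg \cite{AB} on how geodesics meet the boundary. We use no information about the shape of geodesics.

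Variable step lengths come from Mohar's game on geodesic spaces \cite{Mohar}. He defined the cop number $c(X)$, for arbitrarily close approach, and the strong cop number $c_0(X)\ge c(X)$, for exact capture. Ir\v{s}i\v{c}, Mohar and Wesolek studied these numbers for balls, spheres, flat tori and hyperbolic manifolds \cite{IMW1,IMW2}. Mohar conjectured that $c(X)$ is finite for every compact geodesic space. After refuting this, Georgakopoulos conjectured that $c$ and $c_0$ are finite for a triangulated compact manifold with its simplicial metric \cite[Conjecture 1.4]{Geo}. In Mohar's game the evader places the pursuers, but they can walk to their preferred positions in finitely many turns. So Theorem \ref{thm:analytic} gives $c_0(\D)<\infty$ for all compact connected subanalytic sets. This includes the conjecture of Georgakopoulos, since a finite simplicial complex is a subcomplex of a standard simplex.

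Our method combines several known ideas. Keeping a pursuer at a parallel offset from the evader is classical in Euclidean space \cite{Psh,KR}, and Section \ref{sec:block} adapts it to flows that distort distances. Inducting on dimension across scales recalls the quantitative stratification of Cheeger and Naber \cite{CN}. Lipschitz stratifications were invented by Mostowski \cite{Mos} and extended to subanalytic sets by Parusi\'nski \cite{Par}; we use the uniform version of Halupczok and Yin \cite{HY}. The polynomial dependence on $k$ also relies on the Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS} and on Basu's cell decomposition \cite{Basu}.

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\dist$ for the Euclidean distance to a set, with $\dist(x,\emptyset)=\infty$. Note that $|x-y|\le d(x,y)$. An $L$-Lipschitz vector field $V$ on $\R^n$ has a global flow $\phi_s$. By Gr\"onwall's inequality,
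\begin{equation}\label{eq:gronwall}
\phi_s-\mathrm{id}\ \text{ is $2L|s|$-Lipschitz whenever $L|s|\le1$.}
\end{equation}
The field \emph{preserves} a set $F$ if $\phi_s(F)=F$ for all $s\in\R$.

For closed $F$, this is a pointwise linear condition. Call $\nu\neq0$ a \emph{normal} to $F$ at $q\in F$ if $q$ is a point of $F$ nearest to $q+\nu$. Let $E_F(q)$ be the subspace orthogonal to all normals at $q$, and put $E_F(q)=\R^n$ for $q\notin F$. For a Lipschitz field $V$,
\begin{equation}\label{eq:bony}
V\text{ preserves }F\quad\Longleftrightarrow\quad V(q)\in E_F(q)\text{ for all }q\in\R^n.
\end{equation}
The forward implication holds because $|\phi_s(q)-q-\nu|$ is minimal at $s=0$. The converse is Bony's invariance theorem \cite{Bony}. In particular, linear combinations of Lipschitz fields that preserve $F$ also preserve $F$.

The next definition collects all the geometry that the pursuers need.

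\begin{definition}
Let $K\ge\max(n,2)$. A compact set $\D\subset\R^n$ of finite intrinsic diameter is \emph{$K$-tame} if there are closed sets $Y_{-1}=\emptyset$, $Y_0,\dots,Y_{n-1}$, $Y_n=\R^n$ such that the following hold.
\begin{itemize}
\item[(T1)] Every closed Euclidean ball of radius $\rho$ meets $\D$ in a union of at most $K$ sets, each of diameter at most $K\rho$ in the metric $d$.
\item[(T2)] The set $Y_0$ has at most $K$ points. For $1\le j\le n$ and every linear surjection $\pi:\R^n\to\R^j$, almost every fiber of $\pi$ meets $Y_j$ in at most $K$ points.
\item[(T3)] If $1\le j\le n$, $a\in Y_j$, and $h$ is a real number with $0<h\le\dist(a,Y_{j-1})$, then there are $(K/h)$-Lipschitz fields $V_1,\dots,V_j$ on $\R^n$ that preserve $\D$ and $Y_j$, and whose values at $a$ are orthonormal.
\end{itemize}
\end{definition}

We record two covering lemmas. The second says that a point near $Y_j$ is almost determined by its $j$ tangential coordinates, up to $K$ choices.

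\begin{lemma}\label{lem:net}
Suppose that \textup{(T1)} holds and $0<\eta\le1$. Every ball $B(y,2R)$ contains a set $\mathcal N$ of at most $K(5K/\eta)^n$ points such that the balls $B(z,\eta R)$, $z\in\mathcal N$, cover $B(y,2R)$.
\end{lemma}

\begin{proof}
Cover the Euclidean ball of radius $2R$ about $y$ by at most $(1+4K/\eta)^n$ Euclidean balls of radius $\eta R/K$. Apply (T1) to each. Choose one point of $B(y,2R)$ from each resulting set that meets it.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $V_1,\dots,V_j$ be $L$-Lipschitz fields that preserve a closed set $Y\subset \R^n$ and have orthonormal values $v_1,\dots,v_j$ at $a$. Put $\pi(x)=(\ip{x}{v_i})_{i\le j}$, and suppose that almost every fiber of $\pi$ meets $Y$ in at most $K$ points. If $0<\rho\le\ell$ and $18\sqrt n\,L\ell\le1$, then for every $y\in\R^n$ the set
\[
\Sigma=\{x\in Y \mid |x-a|\le\ell,\ |\pi(x-y)|\le\rho\}
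\]
is covered by at most $K$ Euclidean balls of radius $6\rho$.
\end{lemma}

\begin{proof}
Fix $w\in\R^j$ with $|w-\pi(y)|\le\rho$ whose fiber meets $Y$ in at most $K$ points. We show that each $x\in\Sigma$ is within $6\rho$ of one of these points.

For $u\in\R^j$ with $|u|\le4\rho$, let $\Phi_u$ be the time-one map of the field $\sum u_iV_i$, which preserves $Y$. Within distance $9\ell$ of $a$, this field differs from $v_u=\sum u_iv_i$ by at most $9\sqrt n\,L\ell|u|\le|u|/2$. The trajectory from $x$ therefore has length at most $6\rho$ and stays in that region, and $|\Phi_u(x)-x-v_u|\le2\rho$. The continuous map
\[
u\longmapsto u+w-\pi(\Phi_u(x))=(w-\pi(x))-\pi(\Phi_u(x)-x-v_u)
\]
sends the ball $|u|\le4\rho$ into itself. At a fixed point, which exists by Brouwer's theorem, we have $\Phi_u(x)\in Y\cap\pi^{-1}(w)$.
\end{proof}

\section{Parallel Pursuit along a Vector Field}\label{sec:block}

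In Euclidean space, a pursuer can stop the evader from advancing in a direction $v$ by staying at a point $e+sv$ with $s>0$. She copies his sideways moves, and reduces the offset $s$ when he comes toward her. In $\D$ we replace $e+sv$ by $\phi_s(e)$, where $\phi$ is a flow preserving $\D$.

This target may move faster than the evader, so the pursuer falls behind it. However, by \eqref{eq:gronwall} she loses ground only at a rate proportional to $s$. She also regains a fixed amount of ground for each unit by which $s$ decreases. We will see that her lag therefore stays below a multiple of $s$, so that it vanishes when $s$ does.

\begin{lemma}[Blocking Lemma]\label{lem:block}
Let $0<\delta\le1$ and $T>0$, and put $s_0=\delta^2T/2$. Let $V$ be an $L$-Lipschitz field that preserves $\D$, with flow $\phi$, where $12LT\le\delta$. Suppose that $v=V(a)$ is a unit vector for some point $a$ with $|e^0-a|\le T$. A pursuer starting at a point $p^0$ with $d(p^0,\phi_{s_0}(e^0))\le\delta^3T/8$ can play so that, after each turn $t$ with $T_t\le T$, either the evader has been captured or
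\[
\ip{e^t-e^0}{v}\le2\delta T\qquad\text{and}\qquad d(p^t,e^t)\le\delta^2T.
\]
\end{lemma}

\begin{proof}
Within Euclidean distance $3T$ of $a$ we have $|V-v|\le3LT\le\delta/4$. Up to time $T$, the evader's paths stay within $2T$ of $a$. Flowing from them for time at most $s_0\le T/2$, at speed at most $5/4$, does not leave the larger ball.

Call turn $t$ \emph{fast} if $\ip{e^t-e^{t-1}}{v}\ge\delta\tau_t$. Put $\sigma_t=\min(\delta/2,\,s_{t-1}/\tau_t)$ in a fast turn and $\sigma_t=0$ otherwise, and let $s_t=s_{t-1}-\sigma_t\tau_t\ge0$. In turn $t$ the pursuer moves as far as she can along a shortest path to $\phi_{s_t}(e^t)$. Her \emph{lag} is $\lambda_t=d(p^t,\phi_{s_t}(e^t))$.

We first bound the distance that her target travels. Fix $t$, and abbreviate $\tau=\tau_t$, $\sigma=\sigma_t$ and $s=s_{t-1}$. Let $\gamma:[0,\tau]\to\D$ be a path from $e^{t-1}$ to $e^t$ with speed at most $1$. Then $g(u)=\phi_{s-\sigma u}(\gamma(u))$ is a Lipschitz path in $\D$ from the old target to the new one. By \eqref{eq:gronwall}, we have $|g'-\gamma'+\sigma V(g)|\le2Ls$ almost everywhere. Using $z\le(1+z^2)/2$, we get
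\[
|g'|\le|\gamma'-\sigma v|+\frac{\sigma\delta}4+2Ls
\le1-\sigma\ip{\gamma'}{v}+\frac{\sigma^2}2+\frac{\sigma\delta}4+2Ls .
\]
Either $\sigma=0$, or the turn is fast and $\sigma\le\delta/2$. In both cases, integration shows that $g$ has length at most $\tau-\delta\sigma\tau/2+2L\tau s$. Hence
\begin{equation}\label{eq:lag}
\lambda_t\le\max\Big(0,\ \lambda_{t-1}+2L\tau_ts_{t-1}-\frac\delta2(s_{t-1}-s_t)\Big).
\end{equation}

Let $\mu_t=\delta/4+2LT_t$, so that $\mu_t\le\delta/2$ while $T_t\le T$. We claim that $\lambda_t\le\mu_ts_t$. This holds for $t=0$ by hypothesis. If it holds for $t-1$, then the second term in \eqref{eq:lag} is at most
\[
\mu_ts_{t-1}-\frac\delta2(s_{t-1}-s_t)\le\mu_ts_t,
\]
which proves the claim. It follows that $d(p^t,e^t)\le\lambda_t+5s_t/4\le2s_t\le\delta^2T$. In particular, the evader is captured if $s_t=0$.

If he has not been captured, then $s_t>0$, so $\sigma=\delta/2$ in every fast turn so far. These turns therefore have total duration less than $2s_0/\delta=\delta T$, and they contribute at most $\delta T$ to $\ip{e^t-e^0}{v}$. The other turns contribute at most $\delta T_t\le\delta T$.
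\end{proof}

\section{Cordons and Traps}\label{sec:trap}

This section contains the pursuit strategy. We prove the following bound.

\begin{theorem}\label{thm:tame}
In a $K$-tame set $\D\subset\R^n$, at most $K^{200n^2}$ pursuers are needed to win within time $\diam(\D)$.
\end{theorem}

Fix a $K$-tame set $\D$, and put
\[
\delta=\frac1{700K^4},\qquad \eta=\delta^3,\qquad H=\frac{150K}{\delta},\qquad Q=K\Big(\frac{5K}{\eta}\Big)^n .
\]

\begin{definition}
A \emph{trap} at $(x,r)$ is a team of pursuers with assigned posts in $B(x,3r)$ and a strategy with the following property. If a turn starts with the team at its posts and the evader in $B(x,r)$, then the team captures him within a further time $24r$.
\end{definition}

For $0\le j\le n+1$, let $\mathsf P_j(N)$ be the statement that there is a trap with at most $N$ pursuers at every $(x,r)$ with $x\in\D$, $r>0$ and $\dist(x,Y_{j-1})\ge Hr$. The statement $\mathsf P_{n+1}(0)$ holds vacuously because $Y_n=\R^n$. We descend to $\mathsf P_0$, which provides traps everywhere because $Y_{-1}=\emptyset$.

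The first step is to hold the evader in place for long enough to bring up reinforcements. We call the team in the next lemma a \emph{cordon} at $(y,R)$. Turns and time are counted from the moment when it starts to play.

\begin{lemma}[Cordon Lemma]\label{lem:cordon}
Let $0\le j\le n$, and assume $\mathsf P_{j+1}(N)$. Let $y\in\D$ and $R>0$ satisfy $\dist(y,Y_{j-1})\ge(H-2)R$. There is a team of at most $Q(N+2n+1)$ pursuers, with posts in $B(y,3R)$, that can force one of the following outcomes whenever $e^0\in B(y,R)$.
\begin{itemize}
\item[(a)] The evader is captured within time $13R$.
\item[(b)] After some turn $t$ with $11R\le T_t\le12R$, we have $d(e^0,e^t)\le R/2$, and the whole team is in $B(y,3R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T=12R$ and $\rho=R/(28K^3)$. Our constants satisfy
\begin{equation}\label{eq:const}
(H+1)\eta R\le\rho,\qquad 2\sqrt n\,\delta T\le\rho,\qquad \eta R\le\delta^3T/8 .
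\end{equation}
Take the set $\mathcal N\subset B(y,2R)$ from Lemma \ref{lem:net}. At each $z\in\mathcal N$, post one \emph{sentinel} and $2n$ \emph{blockers}. If $\dist(z,Y_j)\ge H\eta R$, also set up a trap at $(z,\eta R)$, as provided by $\mathsf P_{j+1}(N)$. All posts lie in $B(y,3R)$. A pursuer stays at her post until she is given a task below.

\smallskip\noindent\emph{The traps keep the evader near $Y_j$.}
Suppose that $T_t\le12R$ and that $e^t\in B(z,\eta R)$ for a point $z$ that has a trap. We spring this trap, which gives outcome (a) since $24\eta R\le R$. So we may assume that this never happens. By \eqref{eq:const},
\begin{equation}\label{eq:near}
\dist(e^t,Y_j)\le\rho\qquad\text{whenever }e^t\in B(y,2R)\text{ and }T_t\le12R.
\end{equation}

\noindent\emph{The sentinels keep the turns short.}
Suppose that $T_{t-1}<11R$, $e^{t-1}\in B(y,3R/2)$ and $\tau_t\ge\eta R$. On a shortest path from $e^{t-1}$ to $e^t$, let $w$ be the point at distance $\min(R/2,d(e^{t-1},e^t))$ from $e^{t-1}$. Then $w\in B(y,2R)$, so some sentinel is within $\eta R$ of $w$. Her distance to $e^t$ is at most $\eta R+\max(0,\tau_t-R/2)\le\tau_t$, and she captures the evader. So we may assume that
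\begin{equation}\label{eq:short}
\tau_t<\eta R\le\rho\qquad\text{whenever }e^{t-1}\in B(y,3R/2)\text{ and }T_{t-1}<11R.
\end{equation}

\noindent\emph{The blockers prevent travel along $Y_j$.}
We claim that the pursuers can fix at most $K$ Euclidean balls of radius $13\rho$ such that, unless the evader is captured, these balls contain every position $e^t\in B(y,2R)$ with $T_t\le12R$. For $j=0$, this follows from \eqref{eq:near} and (T2).

Let $j\ge1$. By \eqref{eq:near}, there is a point $a\in Y_j$ with $|e^0-a|\le\rho$. It satisfies
\[
\dist(a,Y_{j-1})\ge(H-4)R\ge h:=144KR/\delta .
\]
Take the fields $V_1,\dots,V_j$ from (T3). They are $L$-Lipschitz with $L=K/h$, and $12LT=\delta$. For each of the $2j$ fields $\pm V_i$, flowing from $e^0$ for time $s_0=\delta^2T/2$ gives a path in $\D$ of length at most $5s_0/4\le R$. Its endpoint lies in $B(y,2R)$, so it is within $\eta R$ of a point of $\mathcal N$. We can therefore assign a different blocker to each field and, by \eqref{eq:const}, let her play as in Lemma \ref{lem:block}.

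Put $\pi(x)=(\ip{x}{V_i(a)})_{i\le j}$. Unless the evader is captured, the blockers ensure that
\[
|\pi(e^t-e^0)|\le2\sqrt j\,\delta T\le\rho\qquad\text{whenever }T_t\le12R.
\]
If also $e^t\in B(y,2R)$, then \eqref{eq:near} puts $e^t$ within $\rho$ of the set
\[
\{x\in Y_j \mid |x-a|\le13R,\ |\pi(x-e^0)|\le2\rho\}.
\]
Since $18\sqrt n\,L\cdot13R\le2\sqrt n\,\delta\le1$, Lemma \ref{lem:slab} covers this set by at most $K$ balls of radius $12\rho$. This proves the claim.

\smallskip\noindent\emph{The evader is confined.}
By (T1), the balls in the claim meet $\D$ in a union of at most $K^2$ sets of intrinsic diameter at most $13K\rho$. Assume that there is no capture. We prove by induction on $t$ that $d(e^0,e^t)\le R/2$, up to and including the first turn with $T_t\ge11R$.

Suppose that this holds before turn $t$ and that $T_{t-1}<11R$. By \eqref{eq:short}, all step lengths through turn $t$ are at most $\rho$. Hence $T_t\le12R$, and $e^0,\dots,e^t$ lie in $B(y,2R)$. These positions therefore lie in our $K^2$ sets. Starting from $e^0$, jump to the last of these positions in the same set, take one step, and repeat. No set is used twice, so
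\[
d(e^0,e^t)\le K^2(13K\rho+\rho)\le14K^3\rho=R/2 .
\]
This completes the induction. At the first turn with $T_t\ge11R$, each active blocker is within $\delta^2T\le R$ of the evader, and the other pursuers are at their posts. So outcome (b) holds.
\end{proof}

Two cordons that take turns form a trap.

\begin{lemma}\label{lem:relay}
For $0\le j\le n$, the statement $\mathsf P_{j+1}(N)$ implies $\mathsf P_j\big(2Q(N+2n+1)\big)$.
\end{lemma}

\begin{proof}
Let $\dist(x,Y_{j-1})\ge Hr$, and put $R_i=2^{-i}r$ and $y_0=x$. We use two teams, each large enough to form a cordon. The first is posted as a cordon at $(y_0,R_0)$, and the second is posted at $x$. Surplus members of a cordon wait at its center.

Play proceeds in rounds $i=0,1,\dots$. Round $i$ starts with one team posted as a cordon at $(y_i,R_i)$ and with the evader at a point of $B(y_i,R_i)$, which we name $y_{i+1}$. This team plays as in Lemma \ref{lem:cordon}. Meanwhile, the other team walks to the posts of a cordon at $(y_{i+1},R_{i+1})$. That cordon exists because $d(x,y_{i+1})\le R_0+\dots+R_i\le2r$, so that $\dist(y_{i+1},Y_{j-1})\ge(H-2)r$.

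For $i\ge1$, the walking team starts in $B(y_{i-1},3R_{i-1})$. Each of its members must cover a distance of at most
\[
3R_{i-1}+R_{i-1}+R_i+3R_{i+1}=10.5\,R_i .
\]
The distance in round $0$ is at most $2.5R_0$. If the round has outcome (b), then it lasts at least $11R_i$, so the walking team has arrived. Moreover, the evader is then in $B(y_{i+1},R_{i+1})$. Thus round $i+1$ can start, with the roles of the teams exchanged.

Outcome (b) cannot occur in every round, since then all turns together would last at most $\sum_i12R_i=24r$, whereas $\sum_t\tau_t=\infty$. So some round $i$ has outcome (a). Capture then occurs within time $12(R_0+\dots+R_{i-1})+13R_i\le24r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
Put $N_{n+1}=0$ and $N_j=2Q(N_{j+1}+2n+1)$. Lemma \ref{lem:relay} gives $\mathsf P_0(N_0)$. Since $N_j+2n+1\le3Q(N_{j+1}+2n+1)$, we have $N_0\le(2n+1)(3Q)^{n+1}$.

We may assume that $\diam(\D)>0$. By Lemma \ref{lem:net}, with $2R=\diam(\D)$ and with $1/12$ in place of $\eta$, at most $Q$ balls of radius $r=\diam(\D)/24$ cover $\D$. Set up a trap for each ball. The evader starts in one of them, and is captured within time $24r=\diam(\D)$.

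Finally, $5\cdot700^3<2^{31}\le K^{31}$, so $3Q\le K^{47n}$. The number of pursuers is at most $QN_0\le(3Q)^{n+3}\le K^{200n^2}$.
\end{proof}

\section{Lipschitz Stratifications: Proof of Theorems \ref{thm:analytic} and \ref{thm:main}}\label{sec:strat}

It remains to show that our environments are tame. We treat both theorems at once by working in a fixed polynomially bounded o-minimal structure on the real field. Two examples are the semialgebraic sets and the structure $\R_{\mathrm{an}}$, in which every compact subanalytic set is definable. A \emph{definable family} consists of the fibers of one definable set. We use the basic facts on dimension, $C^1$ cell decomposition, uniform finiteness, triangulation and Hardt triviality from \cite{vdD,vdDM}.

\begin{theorem}\label{thm:definable}
Let $\mathcal F$ be the family of fibers in $\R^n$ of a closed definable subset of $\R^n\times\R^\ell$. There is a constant $C=C(\mathcal F)$ such that every compact connected Boolean combination of $k\ge1$ members of $\mathcal F$ is $K$-tame with $K=Ck^{(n2^n+2)^n}$.
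\end{theorem}

We first construct vector fields that preserve a bounded number of sets. A Helly-type argument then passes to arbitrarily many sets with no significant loss in the Lipschitz constant.

We begin by recalling the Mostowski conditions. A \emph{stratification} of a closed definable set $Z\subset\R^{n'}$ is, for our purposes, a chain of closed definable sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^{\dim Z}=Z$ such that each $\mathring Z^i=Z^i\setminus Z^{i-1}$ is empty or a $C^1$ submanifold of dimension $i$. For $q\in\mathring Z^i$, let $P_q$ be the orthogonal projection onto $T_q\mathring Z^i$. We only consider the case $Z^0\ne\emptyset$.

Let $q=q_0\in\mathring Z^{i_0}$ with $i_0\ge1$, and write $\Delta_i=\dist(q,Z^i)$. List the indices $0\le i<i_0$ with $\Delta_{i-1}\ge8\Delta_i$ as $i_1>\dots>i_r=0$. Let $q_l$ be a point of $Z^{i_l}$ nearest to $q$; it lies in $\mathring Z^{i_l}$. We say that the stratification is \emph{Lipschitz with constant $C_0$} if, for all such choices,
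\begin{align}
\|(1-P_q)P_{q_1}\cdots P_{q_l}\|&\le C_0\,|q-q_1|/\Delta_{i_l-1} &&(1\le l<r),\label{eq:m1}\\
\|(P_q-P_{q'})P_{q_1}\cdots P_{q_l}\|&\le C_0\,|q-q'|/\Delta_{i_l-1} &&(0\le l<r),\label{eq:m2}
\end{align}
where $q'$ is any point of $\mathring Z^{i_0}$ with $|q-q'|\le\Delta_{i_0-1}/4$. The next result is \cite[Theorem 1.3.5]{HY}, specialized to $c=2$ in Definition 1.3.3(1) of that paper.

\begin{theorem}[Halupczok and Yin]\label{thm:HY}
Every definable family of closed subsets of $\R^{n'}$, all of the same dimension, has a definable family of stratifications that are Lipschitz with one common constant $C_0$.
\end{theorem}

The following extension property is due to Mostowski \cite{Mos}; see also \cite{Par}. We include the argument because we need the constant to be uniform.

\begin{lemma}\label{lem:extend}
Let $Z\subset\R^{n'}$ have a Lipschitz stratification with constant $C_0$ and $Z^0\neq\emptyset$. Let $a\in\mathring Z^j$ with $j\ge1$, let $v\in T_a\mathring Z^j$ be a unit vector, and let $0<h\le\dist(a,Z^{j-1})$. Then there is a $(C/h)$-Lipschitz field $V$ on $\R^{n'}$ that preserves $Z$ and has $V(a)=v$. The constant $C$ depends only on $C_0$ and $n'$.
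\end{lemma}

\begin{proof}
Let $i\ge1$, and let $W$ be an $L$-Lipschitz field on $\R^{n'}$ with $W(q)=P_qW(q)$ for all $q\in Z^{i-1}$. We show that $W'(q)=P_qW(q)$ is $C_1L$-Lipschitz on $Z^i$, where $C_1$ depends only on $C_0$ and $n'$.

Take $q\in\mathring Z^i$, with $i_0=i$ and $q_0,\dots,q_r$ as above. For $l\ge1$ we have $W(q_l)=P_{q_l}W(q_l)$, and $W(q_r)=0$. Hence
\[
W(q)=\sum_{l=0}^{r-1}P_{q_1}\cdots P_{q_l}\big(W(q_l)-W(q_{l+1})\big).
\]
The choice of the indices gives $|q-q_{l+1}|=\Delta_{i_{l+1}}\le8^{n'}\Delta_{i_l-1}$. Therefore $|W(q_l)-W(q_{l+1})|\le2\cdot8^{n'}L\Delta_{i_l-1}$. We apply \eqref{eq:m1} and \eqref{eq:m2} term by term, using the trivial bound $\|1-P_q\|\le1$ for $l=0$ in the first case. This yields a constant $C_2=C_2(C_0,n')$ with
\[
|W'(q)-W(q)|\le C_2L\dist(q,Z^{i-1}),\qquad |(P_q-P_{q'})W(q)|\le C_2L|q-q'|
\]
for every $q'$ allowed in \eqref{eq:m2}. The first inequality also holds on $Z^{i-1}$, where both sides vanish.

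Now let $q,q'\in Z^i$ be distinct. If $|q-q'|\le\dist(q,Z^{i-1})/4$, then both points lie in $\mathring Z^i$, and the second inequality gives $|W'(q)-W'(q')|\le(C_2+1)L|q-q'|$. Otherwise both points are within $5|q-q'|$ of $Z^{i-1}$, and the first inequality gives the bound $(10C_2+1)L|q-q'|$. So we can take $C_1=10C_2+1$. By Kirszbraun's theorem, $W'$ extends to $\R^{n'}$ with the same Lipschitz constant.

Start from $W(q)=\max(0,1-|q-a|/h)\,v$, which vanishes on $Z^{j-1}$, and apply this step for $i=j,\dots,\dim Z$. The result is a $(C_1^{n'}/h)$-Lipschitz field $V$ with $V(a)=v$ that is tangent to every $\mathring Z^i$. It preserves each $Z^i$, by induction on $i$. Indeed, a trajectory through a point of $\mathring Z^i$ never meets the preserved set $Z^{i-1}$. The set of times at which it lies in $Z^i$ is closed, and is open by tangency and uniqueness of trajectories.
\end{proof}

Next we preserve several sets at once, by encoding them in a single set of higher dimension.

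\begin{lemma}\label{lem:tuple}
Fix $1\le j\le n$ and a definable family of tuples $(Y,G_1,\dots,G_M)$ of closed subsets of $\R^n$ with $\dim Y\le j$. There are a constant $C$ and a definable family of closed sets $S=S(Y,G_1,\dots,G_M)\subset\R^n$, with $\dim S\le j-1$, such that the following holds. If $a\in Y$ and $0<h\le\dist(a,S)$, then $Y$ is a $j$-dimensional $C^1$ manifold near $a$. Furthermore, each unit vector $v\in T_aY$ is the value at $a$ of a $(C/h)$-Lipschitz field on $\R^n$ that preserves $G_1,\dots,G_M$.
\end{lemma}

\begin{proof}
Put $G_0=\R^n$ and $G_{M+1}=Y$, and let $u_0,\dots,u_{M+1}$ be the standard basis of $\R^{M+2}$. In $\R^n\times\R^2\times\R^{M+2}$, consider the closed set
\[
Z=\big(\R^n\times\R^2\times\{0\}\big)\ \cup\ \bigcup_{i=0}^{M+1}\big(G_i\times\{0\}\times\R_{\ge0}u_i\big)\ \cup\ \{(0,0,-u_0)\}.
\]
We identify $\R^n$ with $\R^n\times\{0\}\times\{0\}$.

A flow that preserves $Z$ preserves the base $\R^{n+2}\times\{0\}$, because this is the set of points at which $Z$ has local dimension $n+2$. The rest of $Z$ is the disjoint union of an isolated point and the relatively open sets $G_i\times\{0\}\times\R_{>0}u_i$. Trajectories are connected, so each of these sets is preserved. So is the intersection of its closure with the base, which is $G_i$. Thus a Lipschitz field preserving $Z$ restricts to a field on $G_0=\R^n$ that preserves $Y,G_1,\dots,G_M$.

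The sets $Z$ form a definable family of dimension $n+2$. Stratify them by Theorem \ref{thm:HY}. The isolated point ensures that $Z^0\ne\emptyset$. Let $S$ be the closure of the union of two sets: the projection of $Z^{j-1}$ to $\R^n$, and the set of points of $Y$ at which $Y$ is not a $j$-dimensional $C^1$ manifold. Then $\dim S\le j-1$.

If $a\in Y$ and $0<h\le\dist(a,S)$, then $\dist(a,Z^{j-1})\ge h$, so $a\in\mathring Z^i$ for some $i\ge j$. By Lemma \ref{lem:extend}, every unit vector of $T_a\mathring Z^i$ is the velocity of a trajectory that stays in $Y$. Hence $T_a\mathring Z^i\subset T_aY$, which forces $i=j$ and equality of the two spaces. Lemma \ref{lem:extend} now gives the required $(C/h)$-Lipschitz field.
\end{proof}

Applying this lemma to all $k$ constraints together would give no control of the constant in terms of $k$. We avoid this by using the following case of the finiteness principle for Lipschitz selections \cite{FS}.

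\begin{theorem}[Fefferman and Shvartsman]\label{thm:FS}
There is a constant $\kappa=\kappa(n)$ with the following property. Assign a nonempty compact convex set $\Gamma(q)\subset\R^n$ to each point $q$ of a metric space. Suppose that on every subset of at most $2^n$ points there is an $L$-Lipschitz map $f$ with $f(q)\in\Gamma(q)$. Then there is such a map on the whole space with Lipschitz constant at most $\kappa L$.
\end{theorem}

\begin{lemma}\label{lem:helly}
Let $\mathcal G$ be a finite collection of closed subsets of $\R^n$, let $a\in\R^n$, and let $v$ be a unit vector. Suppose that any $n2^n$ or fewer members of $\mathcal G$ are preserved by a common $L$-Lipschitz field with value $v$ at $a$. Then all members of $\mathcal G$ are preserved by a common $\kappa L$-Lipschitz field with value $v$ at $a$.
\end{lemma}

\begin{proof}
Let $E(q)=\bigcap_{G\in\mathcal G}E_G(q)$. The hypothesis and \eqref{eq:bony} give $v\in E(a)$. Put $\Gamma(a)=\{v\}$, and for $q\ne a$ let $\Gamma(q)$ be the closed unit ball of $E(q)$.

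Each $E(q)$ is an intersection of subspaces of $\R^n$, so it is already the intersection of at most $n$ of them. Given at most $2^n$ points, collect the at most $n2^n$ members of $\mathcal G$ needed for them, and take the field provided by the hypothesis. Compose it with the radial retraction onto the unit ball, which is $1$-Lipschitz and maps every subspace into itself. The result is an $L$-Lipschitz selection of $\Gamma$ on these points. Theorem \ref{thm:FS} gives a $\kappa L$-Lipschitz selection on $\R^n$, and this field preserves every member of $\mathcal G$ by \eqref{eq:bony}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:definable}]
Let $\D$ be a compact connected Boolean combination of $F_1,\dots,F_k\in\mathcal F$. Below, $C$ denotes various constants that depend only on $\mathcal F$. Put $M=n2^n$.

We construct finite collections $\cY_j$ of closed sets by descending induction. Let $\cY_n=\{\R^n\}$. Given $\cY_j$ with $j\ge1$, put $\mathcal G_j=\cY_j\cup\{F_1,\dots,F_k\}$, and use Lemma \ref{lem:tuple} to define
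\[
\cY_{j-1}=\{S(Y,G_1,\dots,G_M) \mid Y\in\cY_j,\ G_1,\dots,G_M\in\mathcal G_j\}.
\]
Inductively, the members of $\cY_j$ have dimension at most $j$ and belong to a definable family that depends only on $\mathcal F$. The numbers $b_j=|\cY_j|+k$ satisfy $b_n\le2k$ and $b_{j-1}\le b_j^{M+2}$. Hence $|\cY_j|\le(2k)^{(M+2)^n}$. Let $Y_j$ be the union of the members of $\cY_j$.

\smallskip\noindent\emph{Property (T3).}
Let $a\in Y\in\cY_j$ and $0<h\le\dist(a,Y_{j-1})$. Every set $S(Y,G_1,\dots,G_M)$ is contained in $Y_{j-1}$. By Lemma \ref{lem:tuple}, $Y$ is a $j$-dimensional manifold near $a$, and each unit vector $v\in T_aY$ satisfies the hypothesis of Lemma \ref{lem:helly} for $\mathcal G_j$, with $L=C/h$. So $v$ is the value at $a$ of a $(\kappa C/h)$-Lipschitz field that preserves all members of $\mathcal G_j$. Its flow consists of bijections, so it preserves their Boolean combinations, including $\D$ and $Y_j$. Now let $v$ run through an orthonormal basis of $T_aY$.

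\smallskip\noindent\emph{Property (T2).}
If $Y\in\cY_j$ and $\pi:\R^n\to\R^j$ is linear, then the points of $\R^j$ with infinite fiber in $Y$ form a definable set of dimension less than $j$. By uniform finiteness, every finite fiber has at most $C$ points, where $C$ is independent of $Y$ and $\pi$. Likewise, each member of $\cY_0$ has at most $C$ points. So (T2) holds with the bound $C|\cY_j|$.

\smallskip\noindent\emph{Property (T1).}
By Basu's theorem \cite[Theorem 2.5]{Basu}, $\R^n$ has a partition into at most $Ck^{2(2^n-1)}$ cells such that each $F_i$ is a union of cells, and all cells belong to a definable family that depends only on $\mathcal F$. Thus $\D$ is a union of such cells.

The intersections of these cells with closed Euclidean balls also lie in one definable family. By Hardt triviality and triangulation, each intersection has at most $C$ components, and two points of a component are joined within it by a path taken from a fixed definable family. By uniform finiteness, each coordinate of such a path has at most $C$ intervals of monotonicity. If the ball has radius $\rho$, then the path has length at most $2nC\rho$. (This is a standard estimate; compare \cite{YC}.) So (T1) holds with the bound $Ck^{2(2^n-1)}$.

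Finally, a compact connected definable set is connected by definable paths, which are rectifiable. Together with (T1), this shows that $\diam(\D)$ is finite. All the bounds above are at most $Ck^{(M+2)^n}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:analytic} and \ref{thm:main}]
For Theorem \ref{thm:analytic}, apply Theorem \ref{thm:definable} in $\R_{\mathrm{an}}$ with $\mathcal F=\{\D\}$, and then apply Theorem \ref{thm:tame}. The unit-step game in a dilate of $\D$ is the game in $\D$ with another constant step length.

For Theorem \ref{thm:main}, use the fibers of the closed semialgebraic set $\{(x,P) \mid \deg P\le m,\ P(x)\ge0\}$. The same two theorems give the result with $A(n)=200n^2(n2^n+2)^n$.
\end{proof}

\section{A Lower Bound: Proof of Theorem \ref{thm:lower}}

We place the girth argument of Aigner and Fromme \cite{AF} in $\R^3$. See \cite[Theorem 8]{Mohar} for the general passage from graphs to metric graphs.

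\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a prime $q$, the incidence graph of the projective plane of order $q$ is connected and $(q+1)$-regular, has girth $6$, and has $O(q^3)$ edges. Put its vertices on a segment of length less than $1$ on a line in $\R^3$. Give each edge its own half-plane bounded by that line, and draw the edge there as two segments of length $1/2$. The union $\D$ is defined by $O(q^3)$ linear inequalities, and its intrinsic metric is that of the graph with unit edges.

Suppose that there are $q$ pursuers and that the evader is at an unoccupied vertex $e$. Two neighbors of $e$ are joined by a unique shortest path, which has length $2$ and midpoint $e$. So each pursuer is within distance $1$ of at most one neighbor of $e$. The evader moves to a neighbor at distance more than $1$ from all pursuers, and this vertex is still unoccupied after their reply. He can start at such a neighbor of any unoccupied vertex, so he escapes forever whichever side moves first. By Bertrand's postulate, we can choose $q$ of order $k^{1/3}$.
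\end{proof}

\section{Conclusion}

We have shown that a bounded team achieves exact capture at all step lengths in every compact connected subanalytic environment. For semialgebraic environments of fixed dimension and degree, a team of size polynomial in the number of constraints suffices, and from dimension three on such growth is necessary in the worst case.

Several questions remain. The gap between $k^{1/3}$ and $k^{A(n)}$ is wide, and the true exponent is unknown to us even for $n=3$. We also do not know whether $C(n,m)$ can be taken polynomial in $m$. By Theorem \ref{thm:tame}, this would follow from a polynomial bound on the tameness constant. Finally, our proof uses polynomial boundedness only through Theorem \ref{thm:HY}. It would be interesting to know whether a finite team always suffices in compact connected sets definable in an arbitrary o-minimal structure, where exponentially thin cusps can occur.

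\end{document}
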